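# Minimum Cuts and the Oracle Property of the Nonlinear Adaptive Lasso

Claude

*Autonomous unpublished manuscript*

## Abstract

The nonlinear adaptive Lasso gives each parameter its own $\ell_1$ coefficient and learns these coefficients jointly with the parameters under a hyperprior. It has the oracle property in identified models. In a ReLU network or a multilinear model, however, scale can be moved between layers without changing the fit, and the learned coefficients move with it. In this article, we determine what the estimator then selects. Under half-Cauchy, exponential or Gamma hyperpriors, the penalty charges a network for its minimum cut rather than for its number of weights. The best minimizer near the truth can consistently remove a null weight if and only if that weight crosses every minimum cut of the true network. We then characterize, among hyperpriors that are strictly log-concave on the log scale, those giving the oracle property on all networks under linear tuning. The half-Cauchy, Gamma, log-normal and inverse Gamma priors fail, while a Fréchet prior with shape below one succeeds. Finally, we show that under the half-Cauchy prior a wide ReLU network of depth at least three has no consistent point on its regularization path: every global minimizer is constant or nearly interpolates the noise.

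## 1 Introduction

A large model is easier to interpret when most of its parameters are exactly zero. The $\ell_1$ penalty produces such zeros but also shrinks the parameters that remain. The adaptive Lasso (Zou, 2006) reduces this bias by giving each parameter $\beta_p$ a coefficient $\lambda_p$ computed from a pilot estimate. Wycoff et al. (2024) dispense with the pilot. They give $\lambda_p$ a hyperprior $p_\lambda$ and develop a proximal iteration for the joint *Maximum a Posteriori* problem, which for independent coefficients is

$$\min_{\beta,\ \lambda>0}\ \mathcal L_N(\beta)+\sum_p\big[\tau\lambda_p|\beta_p|-\log\lambda_p-\log p_\lambda(\lambda_p)\big].\tag{1}$$

Here $\mathcal L_N$ is the negative log-likelihood of $N$ observations. When the Fisher information is nonsingular and $\tau$ is proportional to $N$, they obtain the oracle property of Fan and Li (2001). They recommend a half-Cauchy hyperprior and propose the method for general nonlinear models, including neural networks.

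Networks have a symmetry that this theory excludes. Consider one neuron, $x\mapsto v(w^\top x)^+$, and a standard exponential hyperprior, for which optimizing out $\lambda$ leaves the penalty $\sum_p\log(1+\tau|\beta_p|)$. If $w$ has $k$ nonzero entries, the cost appears to be about $(k+1)\log\tau$. But $(\tau v,w/\tau)$ computes the same function at cost $2\log\tau+O(1)$, whatever $k$ is. We therefore ask: *which weights of a network does Problem 1 remove, and which hyperpriors make it remove the right ones?*

Our answer has four parts.

1. We show that optimizing over scales and penalty coefficients is a convex flow problem. For hyperpriors that behave like a power at zero, its value is governed by a minimum cut (Theorem 4).
2. For these hyperpriors, we identify the null weights that are removed and derive the limit distribution of the estimator (Theorem 7).
3. We give a necessary and sufficient condition on the hyperprior for the oracle property to hold on every network (Theorem 9).
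4. We allow the whole representation to vary. In linear networks the penalty then counts nonzero entries at depth one, term rank at depth two, and rank at greater depths (Theorem 12). In wide ReLU networks no choice of $\tau$ is consistent (Theorem 13).

Section 2 reviews earlier work and introduces our class of hyperpriors. Section 3 solves the problem over scales, Section 4 gives its statistical consequences, and Section 5 classifies the hyperpriors. Section 6 treats particular architectures, and Section 7 concludes. The main text outlines the proofs, which are given in full in the appendices.

## 2 Preliminaries and Background

We first recall work on learned penalty coefficients (Section 2.1) and on penalized networks (Section 2.2). We then rewrite the hyperprior on the log scale (Section 2.3).

### 2.1 Learned Penalty Coefficients

Wycoff et al. (2024) observe that the reweighted $\ell_1$ method of Candès et al. (2008) is block coordinate descent on Problem 1 with an exponential hyperprior. Armagan et al. (2013) prove an oracle property for the related generalized double Pareto penalty, and Knight and Fu (2000) derive limit laws for bridge penalties. These asymptotic results concern identified parameters.

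For networks, Dinh and Ho (2020) prove consistent feature selection with analytic activations using a two-stage adaptive group Lasso. Sun et al. (2021) select connections by posterior inclusion probabilities, and Ohn and Kim (2020) obtain prediction rates for a clipped $\ell_1$ penalty. None of these procedures optimizes the coefficients together with the scale of each neuron.

### 2.2 Penalties and Rescaling

It is well known that a penalty balances the incoming and outgoing weights of a homogeneous neuron (Neyshabur et al., 2015; Parhi and Nowak, 2023). For $\ell_q$ penalties, Stock et al. (2019) and Baldi et al. (2024) use convexity in the log scales to obtain a unique balanced network. Lemma 2 starts from that idea and from the classical theory of flows and potentials (Rockafellar, 1984).

Liu et al. (2020) note that moving scale between layers weakens weight decay, and Cohen and Leplat (2024) study how it changes homogeneous penalties in low-rank models. Pieper and Petrosyan (2020) and Nakhleh and Nowak (2025) obtain sparse shallow networks from concave penalties on normalized or scale-invariant quantities. Nurisso et al. (2026) use flows and cuts for a different purpose, the connectivity of the invariant sets of gradient flow.

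For linear networks, weight decay induces Schatten quasi-norms, which approach the rank as the depth grows (Dai et al., 2021; Jacot, 2022). The penalties below are not homogeneous, and rank will appear already at depth three. We know of no earlier result relating selection to minimum cuts or classifying hyperpriors by their behavior on networks.

### 2.3 The Hyperprior on the Log Scale

Put $s=-\log\lambda$ and $\psi(s)=-\log\lambda-\log p_\lambda(\lambda)$, so that $e^{-\psi}$ is the density of $s$. **Throughout, we assume that $\psi$ is $C^2$ with $\psi''>0$.** This holds for every prior named in the abstract. Let $s_0$ minimize $\psi$, and define

$$G(t)=\min_s\{te^{-s}+\psi(s)\}-\psi(s_0),\qquad H(u)=G(e^u),\qquad \phi=H'.$$

Up to a constant, optimizing out $\lambda$ in Problem 1 leaves the penalty $\sum_pG(\tau|\beta_p|)$.

We say the hyperprior has *order* $a>0$ if $p_\lambda(\lambda)\asymp\lambda^{a-1}$ as $\lambda\to0$. The Gamma prior with shape $a$ has order $a$. The half-Cauchy has order one, as does any prior with the bounded logarithmic derivative assumed by Wycoff et al. (2024).

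**Lemma 1.**

1. $G$ is $C^2$, concave and unbounded, with $G(0)=0$ and $0<G'\le\lambda_0:=G'(0)<\infty$.
2. $\phi(s+\log\psi'(s))=\psi'(s)$ for $s>s_0$, and $0<\phi'<\phi$.
3. If the hyperprior has order $a$, then $\phi<a$ and $H(u)=au^++O(1)$ on $\mathbb R$. Moreover $G(t)\ge a\log(1+c_0t)$ for some $c_0>0$.

*Proof.* Differentiate the first order condition for $s$; see Appendix A. ∎

Thus the penalty is concave in $|\beta_p|$ but convex in $\log|\beta_p|$.

## 3 Joint Optimization over Scales

### 3.1 The Flow Problem

A *network* is a directed graph whose nodes lie in layers $0,\dots,L$ and whose edges go from one layer to the next. Layer $0$ holds the inputs and layer $L$ the outputs. The other nodes are hidden. Each edge $p$ has a penalized weight $\beta_p$, and non-input nodes may have unpenalized biases. For a function $V$ on the nodes and an edge $p=(v,v')$, write $dV_p=V_{v'}-V_v$.

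A *rescaling* is a function $\pi$ on the nodes that vanishes at inputs and outputs. It multiplies $\beta_p$ by $e^{d\pi_p}$ and the bias at $v$ by $e^{\pi_v}$. Linear and ReLU networks are invariant under rescalings.

For $v$ in layer $l$, set $V_v=\pi_v+l\log\tau$. This identifies rescalings with *potentials*: functions equal to $0$ at the inputs and to $\Lambda:=L\log\tau$ at the outputs. The least penalty among the rescalings of $\beta$ is therefore

$$R_\tau(\beta)=\inf_V\sum_pG(t_p),\qquad t_p=|\beta_p|e^{dV_p}.\tag{2}$$

Call a nonempty edge set $S$ *admissible* if every hidden node has an incoming and an outgoing edge in $S$. Every hidden node and every edge of $S$ then lies on an input–output path in $S$.

**Lemma 2.** Let $S$ be admissible and let $\beta$ be nonzero on $S$.

1. Problem 2 has a unique minimizer $V$, which is continuous in $(\beta,\tau)$. It is characterized by conservation of the flow $f_p=t_pG'(t_p)$ at every hidden node.
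2. $R_\tau$ is a $C^1$ function of the magnitudes $|\beta_p|$, with slopes
$$r_p(\beta,\tau):=\frac{\partial R_\tau}{\partial|\beta_p|}=e^{dV_p}G'(t_p).$$
3. Among $\beta$ with support exactly $S$, both $V$ and every $\log r_p$ are Lipschitz in $\log\tau$ and $(\log|\beta_p|)_{p\in S}$. The constant depends only on the network.

*Proof.* The problem is strictly convex in $V$, and the derivative of its solution is a weighted least squares map; see Appendix A. ∎

On a nonzero edge $f_p=\phi(\log t_p)$. A hyperprior of order $a$ therefore gives every edge the finite capacity $a$.

### 3.2 Minimum Cuts

A *cut* is a set $C$ of nodes containing all inputs and no outputs. An edge *crosses* $C$ if its tail is in $C$ and its head is not. Fix an admissible $S$. Let $\kappa$ be the least number of edges of $S$ crossing a cut, and call the cuts attaining it *minimum*. Let $K$ be the largest number of distinct minimum cuts in a nested family.

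For $\tau\ge1$, define the *excess* of a potential by

$$X(V)=\sum_{p\in S}(dV_p)^+-\kappa\Lambda.$$

**Lemma 3.** We have $X(V)\ge0$. For any edge $p$, in $S$ or not:

1. If $p$ crosses no minimum cut, then $dV_p\le X(V)$.
2. If $p$ crosses every minimum cut, then $(dV_p)^+\ge\Lambda-X(V)$.

Furthermore, there is a minimum cut whose crossing edges all satisfy $(dV_p)^+\ge(\Lambda-X(V))/K$.

*Proof.* Integrate over the level sets of $V$, as in the linear programming proof of the max-flow min-cut theorem; see Appendix A. ∎

**Theorem 4.** Let the hyperprior have order $a$, and fix $\beta$ with admissible support $S$. Uniformly over $\tau\ge1$,

$$R_\tau(\beta)=aL\kappa\log\tau+O(1),$$

and the optimal potential has excess $O(1)$.

*Proof.* By Lemma 1, the cost of any potential $V$ is $a\kappa\Lambda+aX(V)+O(1)$. The potential equal to $0$ on a minimum cut and to $\Lambda$ elsewhere has zero excess. ∎

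Without rescaling, the leading term would be $a|S|\log\tau$.

## 4 Statistical Properties

Fix a network and true weights $\tilde\beta$ with admissible support $S$. Edges outside $S$ are *null*, and minimum cuts always refer to $S$. Let $\tau_N\ge1$ be any deterministic sequence.

To remove the symmetry, choose one outgoing edge in $S$ at each hidden node and freeze it at its true value. Collect the other weights and the biases in $\theta=(\theta_1,\theta_2)$, where $\theta_2$ holds the null edges, and write $\tilde\theta$ for the truth. Working backward from the outputs shows that any parameter with the correct signs on the frozen edges is a unique rescaling of a unique $\theta$.

For a rescaling-invariant likelihood, Problem 1 is convex in $(\pi,s)$ given $\theta$, with a unique and continuous minimizer. Near $\tilde\theta$, its local minimizers therefore correspond exactly to those of

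$$Q_N(\theta)=\mathcal L_N(\theta)+R_{\tau_N}(\theta).$$

We call the model *regular* if $\mathcal L_N$ is rescaling-invariant and locally Lipschitz, and satisfies the following expansion in the style of Huber (1967). There are $J\succ0$ and $Z_N\Rightarrow Z\sim\mathcal N(0,J)$ such that, for every $\delta_N\to0$,

$$\sup_{\|h\|\le\sqrt N\delta_N}\ \sup_{\xi\in\partial\mathcal L_N(\tilde\theta+h/\sqrt N)}\frac{\|N^{-1/2}\xi-(Jh-Z_N)\|}{1+\|h\|}\ \xrightarrow{P}\ 0.\tag{3}$$

Here $\partial$ is the Clarke subdifferential. For smooth likelihoods, (3) follows by Taylor expansion from the usual regularity conditions on $\theta$. It also covers ReLU regression.

**Proposition 5.** Let $y=F_{\tilde\theta}(x)+\varepsilon$, where $F$ is a ReLU network with linear outputs, $x$ has a density and finite fourth moments, and $\varepsilon$ is independent standard Gaussian noise. Suppose that at $\tilde\theta$:

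- under each fixed on/off pattern of the neurons, no hidden pre-activation is the zero affine function;
- $J=\mathbb E[\nabla_\theta F^\top\nabla_\theta F]$ is nonsingular.

Then the model for i.i.d. observations is regular. With one hidden layer, both conditions hold if $x$ has a positive density and the neurons have distinct kink hyperplanes.

*Proof.* Boundedly many observations lie on kinks, and the gradients form a Donsker class; see Appendix B. ∎

We say the *oracle property* holds if some sequence $\hat\theta$ is, with probability tending to one, a local minimizer of $Q_N$ with $\hat\theta_2=0$, and satisfies $\sqrt N(\hat\theta_1-\tilde\theta_1)\Rightarrow\mathcal N(0,J_{11}^{-1})$.

**Theorem 6.** In a regular model, the oracle property holds if and only if

$$\frac{r_p(\tilde\beta,\tau_N)}{\sqrt N}\longrightarrow\begin{cases}0,&p\in S,\\ \infty,&p\notin S.\end{cases}$$

*Proof.* Sufficiency follows the argument of Fan and Li (2001). Lemma 2 lets us evaluate the slopes at the truth, which also yields the converse; see Appendix B. ∎

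The criterion does not involve the likelihood. To describe the estimator when it fails, take $\delta_N\to0$ with $\sqrt N\delta_N\to\infty$, and let $\hat\theta$ minimize $Q_N$ over $\|\theta-\tilde\theta\|\le\delta_N$. We call this the *best nearby minimizer*. A consistent global minimizer is of this form, with probability tending to one, if $\delta_N$ decreases slowly enough. For a cut $C$, let

$$\mathcal U_C=\{h:\ h_p=0\text{ for every null edge }p\text{ crossing }C\}.$$

**Theorem 7.** Let the model be regular and the hyperprior have order $a$. The best nearby minimizer satisfies $\hat h:=\sqrt N(\hat\theta-\tilde\theta)=O_P(1)$. Let $p$ be a null edge.

1. If $p$ crosses every minimum cut and $\tau_N^L/\sqrt N\to\infty$, then $P(\hat\theta_p=0)\to1$.
2. If $p$ fails to cross some minimum cut, then $\limsup P(\hat\theta_p=0)<1$ for every tuning sequence.
3. If $p$ crosses no minimum cut, then $P(\hat\theta_p=0)\to0$ for every tuning sequence. In this case no sequence of local minimizers has the oracle property.

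Finally, if $\tau_N^{L/K}/\sqrt N\to\infty$, then

$$\hat h\ \Rightarrow\ \operatorname*{argmin}\Big\{\tfrac12h^\top Jh-Z^\top h:\ h\in\bigcup_{C\text{ minimum}}\mathcal U_C\Big\}.\tag{4}$$

*Proof.* The fitted potential has bounded excess, so Lemma 3 determines the slopes. Every limit of $\hat h$ is the gradient of a convex function of $Z$; see Appendix B. ∎

**Remark 8.** Suppose the minimum cut is unique and $\tau_N\propto N$. The estimator then behaves like maximum likelihood in the model that deletes the null edges across that cut and keeps all the others. When $L=1$ every edge crosses the only cut, and we recover the usual oracle property.

## 5 Restoring Selection with $\lambda$ Priors

Theorem 7 suggests giving the edges infinite capacity, by letting $p_\lambda$ vanish at zero faster than any power. That is not enough. The exact requirement is as follows.

**Theorem 9.** Let $\tau_N=\tau_0N$ with $\tau_0>0$. The oracle property holds in every regular model on every network if and only if, as $s\to\infty$,

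$$\text{(a)}\ \ \psi(s)=o(e^s)\qquad\text{and}\qquad\text{(b)}\ \ \frac{\psi(cs)}{\psi(s)}\to\infty\ \text{ for every }c>1.$$

*Proof.* Condition (a) is equivalent to the requirement of Theorem 6 on $S$. Given (a), condition (b) makes every null slope equal to $\tau^{1+o(1)}$. If (b) fails, a network with two unevenly shaped branches has a null slope that is bounded along a subsequence. See Appendix C. ∎

| Hyperprior | $\psi(s)$, up to a constant | (a) | (b) |
|---|---|---|---|
| Half-Cauchy | $\log\cosh s$ | yes | no |
| Gamma, shape $a$ | $as+e^{-s}$ | yes | no |
| Log-normal | $s^2/2$ | yes | no |
| Inverse Gamma, shape $k$ | $e^s-ks$ | no | yes |
| Fréchet, shape $\alpha<1$ | $e^{\alpha s}-\alpha s$ | yes | yes |

The Fréchet density $\alpha\lambda^{-1-\alpha}\exp(-\lambda^{-\alpha})$ is smooth on $(0,\infty)$, so using it leaves the proximal operator of Wycoff et al. (2024) unchanged. Its profiled penalty has finite slope at zero and a bridge-type tail, $G(t)\asymp t^{\alpha/(1+\alpha)}$.

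**Remark 10.** The failures in the table are of different kinds. The inverse Gamma prior has the oracle property on all networks if $\tau_N=N^\gamma$ with $1/2<\gamma<1$. The log-normal prior fails under linear tuning for one ReLU neuron with four active inputs and a null input, and it fails under every tuning on a network of depth three. These claims are verified in Appendix C.

## 6 Applications

In this section the hyperprior has order $a$.

### 6.1 One Hidden Layer

When $L=2$, a minimum cut is chosen neuron by neuron, on the side with fewer true edges. Under linear tuning, Theorem 7 says that null weights on that side are removed and those on the other side are kept. In a tie, neither side is selected consistently.

**Corollary 11.** Consider a regular model with one hidden layer and one output, in which each neuron has at least two nonzero input weights. For every tuning sequence, the best nearby minimizer has no zero weights with probability tending to one. It satisfies $\hat h=J^{-1}Z_N+o_P(1)$, as does unpenalized maximum likelihood.

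*Proof.* The only minimum cut is crossed by the output edges alone; see Appendix D. ∎

### 6.2 Linear Networks

We next minimize over all representations of a function, and not only over rescalings. The *term rank* of a matrix is the largest number of nonzero entries with no two in the same row or column.

**Theorem 12.** Fix $W\in\mathbb R^{d_L\times d_0}$ and a fully connected linear network with hidden widths at least $\min(d_0,d_L)$. As $\tau\to\infty$, the least penalty over all factorizations $W=W_L\cdots W_1$ is $a\kappa_L(W)\log\tau+O(1)$, where

$$\kappa_L(W)=\begin{cases}\text{number of nonzero entries of }W,&L=1,\\ 2\cdot\text{term rank}(W),&L=2,\\ L\cdot\operatorname{rank}(W),&L\ge3.\end{cases}$$

*Proof.* Use König's theorem at depth two and Hadamard's inequality at greater depths; see Appendix D. ∎

### 6.3 Wide ReLU Networks

With two hidden layers, an arbitrarily complicated function can be passed through a single edge. Its leading cost is then that of the simplest nonconstant function.

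**Theorem 13.** Consider a fully connected ReLU network $F$ with unpenalized biases, one linear output, depth $L\ge3$, and at least $N$ neurons in its first hidden layer. Let $\mathcal L_N=\frac12\sum_i(y_i-F(x_i))^2$. Suppose that $|y_i|\le N$ and that the points $x_i\in[0,1]^d$ have first coordinates at least $N^{-3}$ apart.

There are $M$ and $N_0$, depending only on $L$ and the hyperprior, with the following property. For $N\ge N_0$ and every $\tau>0$, each global minimizer $\hat F$ of Problem 1 is constant or satisfies

$$\sum_{i=1}^N(y_i-\hat F(x_i))^2\le M\log N.$$

*Proof.* Compare with an interpolant that has only one large weight; see Appendix D. ∎

For example, let the $x_i$ be i.i.d. uniform and $y_i=F_0(x_i)+\varepsilon_i$, with $F_0$ bounded and standard Gaussian noise. The hypotheses hold with probability tending to one. Hence, simultaneously for all $\tau$,

$$\frac1N\sum_i\big(\hat F(x_i)-F_0(x_i)\big)^2\ge\min\{1,\operatorname{Var}F_0(x)\}-o_P(1).$$

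If $\operatorname{Var}F_0(x)>0$, no rule for choosing $\tau$, including a data-dependent one, makes this error vanish.

## 7 Discussion

### 7.1 Summary

On a rescaling-invariant network, learning the penalty coefficients solves a flow problem whose capacities are set by the hyperprior near zero. Finite capacities confine selection to minimum cuts. Under linear tuning, the oracle property holds on all networks exactly under the two growth conditions of Theorem 9.

### 7.2 Conclusions

Mass near $\lambda=0$ reduces bias by making large weights cheap. On a network it also lets a few large weights absorb the scale of many small ones, which then escape the penalty. For selecting weights in a fixed architecture, our results favor a Fréchet hyperprior with shape below one.

This does not contradict the oracle theorem of Wycoff et al. (2024), which assumes nonsingular information. Their neural network case study uses a group prior and early stopping, and is also outside our assumptions.

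### 7.3 Future Work

We have treated independent hyperpriors. A hierarchical prior would share capacity between edges, and it is natural to ask which groupings restore selection. We have also not shown that a Fréchet prior is consistent when the width grows with $N$. Finally, our results describe minimizers, and leave open how quickly a proximal iteration reaches their very uneven scales.

## Appendix A. Extended Proofs for Sections 2 and 3

**Proof of Lemma 1.** The point $s_0$ exists because $\psi$ is strictly convex and $e^{-\psi}$ is integrable. The minimizer $s(t)$ defining $G$ solves $e^s\psi'(s)=t$. On $[s_0,\infty)$ the left side has positive derivative and increases from $0$ to $\infty$. Thus $s(t)$ is $C^1$ and increases to infinity. We have $G'(t)=e^{-s(t)}$ and $G(t)\ge\psi(s(t))-\psi(s_0)\to\infty$, which proves part 1.

With $t=e^u$, we get $\phi(u)=tG'(t)=\psi'(s)$ and $u=s+\log\psi'(s)$. Hence $\phi'=\psi'\psi''/(\psi'+\psi'')\in(0,\phi)$, which is part 2.

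For order $a$, we have $\psi(s)=as+O(1)$ as $s\to\infty$, so $\psi'$ increases to $a$. For $u\ge0$ it follows that $s=u+O(1)$ and $H(u)=\phi(u)+\psi(s)-\psi(s_0)=au+O(1)$. For $u\le0$, $H$ is bounded.

In particular, $G(t)\ge a\log(ec_0t)$ for some $c_0>0$. This implies the last inequality for $t\ge1/c_0$. It also gives $G(1/c_0)\ge a$, so concavity gives $G(t)\ge ac_0t$ for $t\le1/c_0$. ∎

**Proof of Lemma 2.** A nonzero edge contributes $H(\log|\beta_p|+dV_p)$. Since $H''>0$ and $V\mapsto(dV_p)_{p\in S}$ is injective, the cost is strictly convex.

A bound on the cost bounds each $dV_p$, $p\in S$, from above. These differences sum to $\Lambda$ along input–output paths, so they are also bounded below. The cost is thus coercive, locally uniformly in $(\beta,\tau)$, and its minimizer is unique and continuous. Its derivative in $V_v$ is the inflow minus the outflow at $v$. This proves part 1, and part 2 is the envelope theorem.

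For part 3, let $D$ be the matrix of $\pi\mapsto(d\pi_p)_{p\in S}$ and put $w_p=\log(\tau|\beta_p|)$. Conservation reads $D^\top\phi(w+D\pi)=0$. With $\Omega=\operatorname{diag}\phi'(w+D\pi)$, implicit differentiation gives

$$\frac{\partial\pi}{\partial w}=-(D^\top\Omega D)^{-1}D^\top\Omega.$$

By Cramer's rule and the Cauchy–Binet formula, $(D^\top\Omega D)^{-1}D^\top\Omega z$ is a convex combination of the vectors $D_B^{-1}z_B$. Here $D_B$ ranges over the nonsingular square row submatrices of $D$, with weights proportional to $\det(D_B)^2\prod_{p\in B}\Omega_{pp}$ (Ben-Tal and Teboulle, 1990). The derivative is therefore bounded independently of $\Omega$, and $V$ is Lipschitz.

Finally, $r_p=\phi(\log t_p)/|\beta_p|$ on $S$ and $r_p=\lambda_0e^{dV_p}$ off $S$. Since $\log\phi$ is 1-Lipschitz by Lemma 1, $\log r_p$ is Lipschitz too. ∎

**Proof of Lemma 3.** Let $C_t=\{v:V_v\le t\}$. The set of $t$ for which an edge $p$ leaves $C_t$ has length $(dV_p)^+$. If $n(t)$ edges of $S$ leave $C_t$, then

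$$X(V)=\int\big(n(t)-\kappa\mathbf 1_{[0,\Lambda)}(t)\big)\,dt.$$

Call $t\in[\min V,\max V)$ *good* if $t\in[0,\Lambda)$ and $C_t$ is a minimum cut, and *bad* otherwise. The integrand vanishes at good levels. It is at least one at bad levels:

- If $t\in[0,\Lambda)$, then $C_t$ is a cut that is not minimum.
- If $t<0$, a hidden node lies in $C_t$, and a path in $S$ from it to an output leaves $C_t$.
- If $t\ge\Lambda$, a hidden node lies outside $C_t$, and a path in $S$ from an input to it leaves $C_t$.

So the bad levels have measure at most $X(V)$, and the good levels have measure at least $\Lambda-X(V)$. Parts 1 and 2 follow. The sets $C_t$ are nested, so at most $K$ distinct cuts occur at good levels. The one occurring on the largest measure of levels gives the last claim, which is trivial if there are no good levels. ∎

## Appendix B. Extended Proofs for Section 4

**Proof of Proposition 5.** Let $m_\theta(x,y)=\nabla_\theta F_\theta(x)^\top(F_\theta(x)-y)$, taking the derivative of the ReLU at zero to be zero. Near $\tilde\theta$, a multiple of $(1+\|x\|)(1+\|x\|+\|\varepsilon\|)$ bounds both $m_\theta$ and the Lipschitz constant of one loss term. This envelope is square integrable, so its sample maximum is $o_P(\sqrt N)$.

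For each $\theta$ near $\tilde\theta$, the zeros of the pre-activations lie in a bounded number of hyperplanes. Almost surely no hyperplane contains more than $\dim x$ sample points. Hence every $\xi\in\partial\mathcal L_N(\theta)$ equals $\sum_im_\theta(x_i,y_i)+o_P(\sqrt N)$, uniformly in $\theta$.

The coordinates of $m_\theta$ are semialgebraic in $(x,y,\theta)$. They form VC-subgraph classes with square integrable envelope, and such classes are Donsker (van der Vaart and Wellner, 1996, Sections 2.5–2.6). Dominated convergence gives $m_\theta\to m_{\tilde\theta}$ in $L^2$ and $\mathbb Em_\theta=J(\theta-\tilde\theta)+o(\|\theta-\tilde\theta\|)$. Asymptotic equicontinuity now yields (3), with $Z_N=-N^{-1/2}\sum_im_{\tilde\theta}(x_i,y_i)$.

With one hidden layer, write $F=b+\sum_jv_jz_j^+$. Each affine function $z_j$ is nonconstant by admissibility. A direction in the kernel of $J$ satisfies

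$$\dot b+\sum_j\mathbf 1_{\{z_j>0\}}(\dot v_jz_j+v_j\dot z_j)=0\quad\text{a.e.}$$

Comparing the two sides of the $j$th hyperplane at a generic point gives $\dot v_jz_j+v_j\dot z_j\equiv0$. The coordinate of the frozen edge forces $\dot z_j=0$. Then $\dot v_j=0$ and $\dot b=0$. ∎

The next two proofs use the mean value theorem and the sum rule of Clarke (1983). The first turns (3) into

$$\mathcal L_N(\tilde\theta+h/\sqrt N)-\mathcal L_N(\tilde\theta)=\tfrac12h^\top Jh-Z_N^\top h+o_P(1)(\|h\|+\|h\|^2),\tag{5}$$

uniformly over $\|h\|\le\sqrt N\delta_N$. The second shows that at a local minimizer $\hat\theta$ of $Q_N$, some $\xi\in\partial\mathcal L_N(\hat\theta)$ vanishes on the biases and satisfies

$$\xi_p=-\operatorname{sgn}(\hat\theta_p)\hat r_p\ \text{ if }\hat\theta_p\ne0,\qquad|\xi_p|\le\hat r_p\ \text{ if }\hat\theta_p=0.\tag{6}$$

Here $\hat r_p$ is the slope at $\hat\theta$. We write $r_p$ for the slope at the truth.

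**Proof of Theorem 6.** *Sufficiency.* Let $\hat\theta$ minimize $Q_N$ subject to $\theta_2=0$ and $\|\theta_1-\tilde\theta_1\|\le N^{-1/4}$, and put $\hat h=\sqrt N(\hat\theta-\tilde\theta)$. By Lemma 2, the slopes on this set are $r_p(1+o(1))$. The penalty therefore differs from its value at the truth by $o(1)\|h\|$, and (5) gives $\hat h=O_P(1)$. So $\hat\theta_1$ is interior with probability tending to one. Stationarity in $\theta_1$ and (3) give $\hat h_1=J_{11}^{-1}Z_{N,1}+o_P(1)$.

On a small enough ball about $\hat\theta$, the loss has Lipschitz constant $O_P(\sqrt N)$ by (3), and each null slope is at least $\hat r_p/2\gg\sqrt N$ by continuity. With probability tending to one, setting $\theta_2$ to zero cannot increase $Q_N$ on that ball. Thus $\hat\theta$ is an unrestricted local minimizer.

*Necessity.* Let $\hat\theta$ have the oracle property. Lemma 2 gives $\hat r_p=r_p(1+o_P(1))$. Let $\mu_N$ have entries $\operatorname{sgn}(\tilde\beta_p)r_p/\sqrt N$ on the unfrozen edges of $S$ and zero on the biases. By (3) and (6), coordinatewise,

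$$J_{11}\hat h_1-Z_{N,1}=-\mu_N(1+o_P(1))+o_P(1).$$

The left side is tight, so $\mu_N$ is bounded. Along a subsequence with $\mu_N\to\mu$, the limit of $\hat h_1$ has mean $-J_{11}^{-1}\mu$. Hence $\mu_N\to0$.

The flow $f_p=|\tilde\beta_p|r_p$ is therefore $o(\sqrt N)$ on unfrozen edges, which include all edges leaving the inputs. The flow on a frozen edge is at most the inflow to its tail. Induction over layers extends the conclusion to all of $S$.

For a null edge $p$, we now have

$$\xi_p/\sqrt N\Rightarrow J_{p1}J_{11}^{-1}Z_1-Z_p,$$

a Gaussian variable with variance $J_{pp}-J_{p1}J_{11}^{-1}J_{1p}>0$. Since $|\xi_p|\le2r_p$ with probability tending to one, $r_p/\sqrt N\to\infty$. ∎

**Proof of Theorem 7.** For $\|h\|\le\sqrt N\delta_N$, define the deterministic function

$$\Delta_N(h)=R_{\tau_N}(\tilde\theta+h/\sqrt N)-R_{\tau_N}(\tilde\theta).$$

*Step 1: the fitted slopes.* Deleting null weights lowers $R_\tau$, and the slopes on $S$ are at most $a/|\beta_p|$. Hence $\Delta_N\ge-O(\delta_N)$. Comparing $\hat h$ with $0$ in (5) gives $\hat h=O_P(1)$ and $\Delta_N(\hat h)=O_P(1)$. In particular $\hat\theta$ is interior, and (6) holds, with probability tending to one.

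Let $\hat V$ be the optimal potential at $\hat\theta$. By Lemma 1 and Theorem 4,

$$\Delta_N(\hat h)=aX(\hat V)+\sum_{p\notin S}G(\hat t_p)+O(1).$$

So $X(\hat V)=O_P(1)$, and $\hat t_p=O_P(1)$ for null $p$. Lemma 2 then gives

$$\log\hat r_p=d\hat V_p+O_P(1)\qquad(p\notin S).\tag{7}$$

By (3), $\xi=O_P(\sqrt N)$. If $p$ crosses every minimum cut and $\tau_N^L\gg\sqrt N$, then Lemma 3 and (7) give $\hat r_p/\sqrt N\to\infty$ in probability. By (6), this proves part 1.

If $\tau_N^{L/K}\gg\sqrt N$, the same argument applies to the null edges crossing the cut supplied by the last claim of Lemma 3. Thus

$$P\Big(\hat h\in\bigcup_{C\text{ minimum}}\mathcal U_C\Big)\to1.\tag{8}$$

If $p$ crosses no minimum cut, Lemma 3 and (7) instead give $\hat r_p=O_P(1)$. For every tuning sequence we then have

$$(J\hat h-Z_N)_p=o_P(1).\tag{9}$$

*Step 2: $\Delta_N(h)\to0$ for each minimum cut $C$ and fixed $h\in\mathcal U_C$.* The function $q(\tau)=R_\tau(\tilde\beta)-aL\kappa\log\tau$ is bounded on $[1,\infty)$. Given $\eta>0$, choose $\tau_*$ with $q(\tau_*)\le\inf q+\eta$.

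For $\tau\le\tau_*$, let $V'$ be the optimal potential at $(\tilde\beta,\tau)$. For $\tau>\tau_*$, form $V'$ from the optimal potential at $(\tilde\beta,\tau_*)$ by adding $L\log(\tau/\tau_*)$ at all nodes outside $C$. This increases $dV_p$ only on edges crossing $C$, of which $\kappa$ lie in $S$. Since $0<H'<a$, the cost of $V'$ is at most $q(\tau_*)+aL\kappa\log\tau\le R_\tau(\tilde\beta)+\eta$.

In both cases, $dV'_p$ is bounded above uniformly in $\tau$ on edges not crossing $C$. Now use $V'$ at $\tilde\theta+h/\sqrt N$. The terms in $S$ change by $O(N^{-1/2})$ because $H$ is Lipschitz. The nonzero null weights do not cross $C$, so they cost $O(N^{-1/2})$. Hence $\limsup\Delta_N(h)\le\eta$, and the claim follows.

*Step 3: the limits of $\hat h$.* Define

$$\Phi_N(z)=\max_{\|h\|\le\sqrt N\delta_N}\big\{z^\top h-\tfrac12h^\top Jh-\Delta_N(h)\big\}.$$

These functions are convex, with $0\le\Phi_N(z)\le\frac12z^\top J^{-1}z+o(1)$. Every subsequence therefore has a further subsequence along which $\Phi_N\to\Phi$ locally uniformly and $(Z_N,\hat h)\Rightarrow(Z,h^*)$. It suffices to prove the remaining claims along these subsequences. By Step 2, for every minimum cut $C$,

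$$\max_{h\in\mathcal U_C}\big\{z^\top h-\tfrac12h^\top Jh\big\}\le\Phi(z)\le\tfrac12z^\top J^{-1}z.\tag{10}$$

The maximizers defining $\Phi_N(Z_N)$ are $O_P(1)$, so (5) shows that $\hat h$ attains this maximum up to $o_P(1)$. Consequently, for all $z$ simultaneously,

$$\Phi_N(z)\ge\Phi_N(Z_N)+(z-Z_N)^\top\hat h-o_P(1).$$

In the limit, $h^*\in\partial\Phi(Z)$. Since $Z$ has a density, $h^*=\nabla\Phi(Z)$ almost surely.

*Step 4: conclusions.* Let $\mathbf e_p$ be the $p$th coordinate vector. If $p$ fails to cross a minimum cut $C$, then $\mathbf e_p\in\mathcal U_C$, and the bounds in (10) agree at $z_0=J\mathbf e_p$. Every subgradient of $\Phi$ at $z_0$ is then a subgradient of the upper bound, so $\partial\Phi(z_0)=\{\mathbf e_p\}$. By upper semicontinuity, $\partial_p\Phi>1/2$ almost everywhere near $z_0$. Thus $P(h_p^*=0)<1$, and the portmanteau theorem gives part 2.

If $p$ crosses no minimum cut, (9) gives $(J\nabla\Phi(z))_p=z_p$ almost everywhere. The locally Lipschitz function $\Phi(z)-\frac12z^\top J^{-1}z$ is therefore constant on lines parallel to $J\mathbf e_p$. Wherever $\Phi$ is differentiable, it follows that

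$$\partial_p\Phi(z+tJ\mathbf e_p)=\partial_p\Phi(z)+t.$$

The set $\{\partial_p\Phi=0\}$ meets each such line at most once, so it has measure zero. Hence $P(\hat\theta_p=0)\to0$. Theorem 4 and Lemma 3 also give $r_p=O(1)$, so Theorem 6 rules out the oracle property. This proves part 3.

Finally, near-optimality of $\hat h$ and $\Delta_N\ge-o(1)$ give $Z^\top h^*-\frac12h^{*\top}Jh^*\ge\Phi(Z)$. By (8) and (10), $h^*$ solves the problem in (4). That solution is almost surely unique, because the points equidistant from two distinct subspaces form a null set. ∎

## Appendix C. Extended Proofs for Section 5

Call a function $g$ *rapid* if $g(cu)/g(u)\to\infty$ as $u\to\infty$ for every $c>1$. Write $\ell=\log\tau$.

**Proof of Theorem 9.** Steps 1–3 show that the oracle property holds in all regular models exactly when

$$\phi(u)=o(e^{u/2})\quad\text{and}\quad\phi\text{ is rapid}.\tag{11}$$

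Step 4 shows that (11) is equivalent to (a) and (b).

*Step 1: the slopes on $S$.* At the truth, put $u_p=\log t_p$, so that $f_p=\phi(u_p)$. Along any input–output path in $S$,

$$\sum_pu_p=L\ell+O(1).\tag{12}$$

Each path therefore contains an edge with $u_p\le\ell+O(1)$ and an edge with $u_p\ge\ell-O(1)$. The conserved flow $f$ is a sum of at most $|S|$ nonnegative path flows, each bounded by $f_p$ on every edge of its path. Since $\log\phi$ is 1-Lipschitz, we obtain

$$\max_{p\in S}f_p\asymp\phi(\ell).\tag{13}$$

The requirement of Theorem 6 on $S$ is thus $\phi(\log\tau_N)=o(\sqrt N)$. For $\tau_N=\tau_0N$, the Lipschitz bound makes this equivalent to $\phi(u)=o(e^{u/2})$.

*Step 2: a rapid $\phi$ suffices for the null edges.* If $\phi$ is rapid, (13) gives $u_p\le(1+o(1))\ell$ on $S$. By (12), $u_p=(1+o(1))\ell$. Each node in layer $l$ then has potential $(l+o(1))\ell$. Every null slope is $\lambda_0e^{dV_p}=\tau^{1+o(1)}\gg\sqrt N$.

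*Step 3: a rapid $\phi$ is necessary.* If $\phi$ is not rapid, monotonicity provides integers $m\ge1$ and $k\ge2$, and a sequence $y_j\to\infty$, such that

$$\phi\big((1+1/m)y_j\big)\le k\phi(y_j).\tag{14}$$

Build a network of depth $L=2m+1$ with one input, one output and two otherwise disjoint branches:

- The first has a single path of $m$ edges from the input to a node $v$, followed by $k$ internally disjoint paths of $m+1$ edges to the output.
- The second has $k$ internally disjoint paths of $m+1$ edges from the input to a node $v'$, followed by a single path of $m$ edges to the output.

Give all these edges true weight one, and add the null edge $p=(v,v')$. By Lemma 2, the optimal potential rises by $x$ on each edge of the single paths and by $y$ on each edge of the parallel paths, where $(x,y)$ is the unique solution of

$$\phi(x)=k\phi(y),\qquad mx+(m+1)y=L\ell.$$

On the null edge, $dV_p=(m+1)y-mx$.

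If $\phi$ is bounded, then $\phi(y)\le\sup\phi/k$. So $y$ is bounded above and $dV_p\to-\infty$. If $\phi$ is unbounded, put $x_j=\phi^{-1}(k\phi(y_j))$, and let $\ell_j\to\infty$ be the corresponding values of $\ell$. By (14), $dV_p\le0$ at $\ell_j$. Choose integers $N_j$ with $\log(\tau_0N_j)-\ell_j\to0$. By Lemma 2, $r_p=O(1)$ along $N_j$. In either case, Theorem 6 rules out the oracle property in every regular model with this truth.

Such a model exists. Let the response be $\sum_\gamma\zeta_\gamma\prod_{p\in\gamma}\beta_p+\varepsilon$, where $\gamma$ ranges over input–output paths, and the observed covariates $\zeta_\gamma$ and the noise $\varepsilon$ are independent standard Gaussians. The loss is polynomial and rescaling-invariant, so we need only check that $J\succ0$.

Suppose a direction $h$, vanishing on the frozen edges, annihilates the derivative of every path product. A path through the null edge with all other edges in $S$ shows that $h$ vanishes on that edge. Along each path in $S$ we have $\sum_ph_p=0$. Any edge of $S$ can be preceded by a path in $S$ and followed by frozen edges, so induction over layers gives $h=0$.

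*Step 4: translation to $\psi$.* With $u=s+\log\psi'(s)$, Lemma 1 gives

$$\phi(u)e^{-u/2}=\big(\psi'(s)e^{-s}\big)^{1/2}.$$

So the first condition in (11) says that $\psi'(s)=o(e^s)$. This is equivalent to (a), by integration in one direction and by $\psi'(s)\le\psi(s+1)-\psi(s)$ in the other.

Assume (a). For fixed $c>1$ and large $s$, convexity gives $\psi(s)\le2s\psi'(s)$ and $(c-1)s\psi'(s)\le\psi(cs)$. Hence

$$\frac{\psi'(c^2s)}{\psi'(s)}\ge\frac{c-1}{2c^2}\,\frac{\psi(c^2s)}{\psi(cs)},\qquad\frac{\psi(c^2s)}{\psi(s)}\ge\frac{c(c-1)}2\,\frac{\psi'(cs)}{\psi'(s)}.$$

Thus $\psi$ is rapid if and only if $\psi'$ is.

It remains to compare $\psi'$ with $\phi$. If they are bounded, neither is rapid, so suppose they are unbounded. A continuous, strictly increasing, unbounded $g$ is rapid exactly when $g^{-1}(kz)-g^{-1}(z)=o(g^{-1}(z))$ for every $k>1$. Here

$$\phi^{-1}(z)=(\psi')^{-1}(z)+\log z,$$

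and (a) gives $\log z\le(\psi')^{-1}(z)$ for large $z$. The two inverses tend to infinity and are within a factor of two of each other. Their increments from $z$ to $kz$ differ by the constant $\log k$. So $\phi$ is rapid if and only if $\psi'$ is. ∎

**Proof of Remark 10.** For the inverse Gamma prior, $\phi(u)\sim e^{u/2}$. Steps 1 and 2 give slopes $O(\sqrt\tau)$ on $S$ and $\tau^{1+o(1)}$ off $S$, and Theorem 6 applies.

For the log-normal prior, $\phi(u)\sim u$. For one neuron with four active inputs, the logarithms $x$ and $y$ of $t_p$ on the output edge and on an active input edge satisfy $\phi(x)\sim4\phi(y)$ and $x+y=2\ell+O(1)$. A null input therefore has slope $\tau^{2/5+o(1)}$, which is $o(\sqrt N)$ under linear tuning. Also, (14) holds for all large $y$ with $m=1$ and $k=3$. On that network of depth three, the null slope is bounded over all $\tau\ge1$. ∎

## Appendix D. Extended Proofs for Section 6

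**Proof of Corollary 11.** A neuron contributes one crossing edge of $S$ if it lies in the cut, and at least two otherwise. So the only minimum cut contains every hidden node. All null edges are input edges, and none crosses this cut. Part 3 of Theorem 7 gives the first claim. Equation (9) holds for the null edges, and (6) gives the same equation for the other coordinates because their slopes are bounded. Thus $J\hat h-Z_N=o_P(1)$. ∎

**Proof of Theorem 12.** The case $L=1$ is Lemma 1.

Let $L=2$ and let the term rank be $k$. For each entry of $W$,

$$\prod_n\big(1+c_0\tau|(W_2)_{in}|\big)\big(1+c_0\tau|(W_1)_{nj}|\big)\ge c_0^2\tau^2|W_{ij}|.$$

Entries in distinct rows and columns involve disjoint sets of weights. Applying Lemma 1 to $k$ such nonzero entries gives the lower bound.

Conversely, König's theorem writes $W$ as a sum of $k$ matrices, each supported on one row or one column. Each is computed by a neuron with a single edge on one side. Give that edge weight $\tau$, so that the other weights are $O(1/\tau)$. The neuron costs $2a\log\tau+O(1)$.

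Let $L\ge3$ and $k=\operatorname{rank}W$. For any matrix $A$, Hadamard's inequality gives

$$\prod_{i\le k}\sigma_i(A)\le\det(I+A^\top A)^{1/2}\le\prod_{i,j}(1+|A_{ij}|).$$

The left side is the operator norm of $\wedge^kA$, so it is submultiplicative. Applying this to each $c_0\tau W_l$ shows that the penalty is at least $a\log\big((c_0\tau)^{Lk}\prod_{i\le k}\sigma_i(W)\big)$.

For the upper bound, write $W=AB$ with inner dimension $k$. Take $W_1=B/\tau$, $W_2=\tau^{L-1}I_k$, $W_L=A/\tau$, and $I_k/\tau$ in any other layers, padding with zeros. The cost is $kG(\tau^L)+O(1)$. ∎

**Proof of Theorem 13.** Implied constants below depend only on $L$ and the hyperprior.

Global minimizers exist. Indeed, the penalty bounds the weights on a sublevel set. Working layer by layer, the bias of a neuron that is off at all data points, or on at all of them, can be moved into a bounded interval, with any shift absorbed by the next biases. The loss then bounds the output bias.

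Order the data by their first coordinates $z_1<\dots<z_N$. The piecewise linear interpolant is

$$g(x)=y_1+\sum_{j<N}c_j(x^{(1)}-z_j)^+.$$

Its slopes are at most $2N^4$ in magnitude, so $\sum_j|c_j|\le4N^5$. Use the following weights:

- $1/(\tau N)$ from the first input to each of $N-1$ neurons;
- $c_j/(4\tau N^5)$ from these neurons into a single neuron of the second hidden layer;
- $1/\tau$ along a chain of single neurons through any further hidden layers;
- $4\tau^{L-1}N^6$ on the final edge.

With suitable biases this network computes $y_{\min}+(g-y_{\min})^+$, where $y_{\min}=\min_iy_i$, and so it interpolates. Each of its first $L-1$ layers has $\sum_p\tau|\beta_p|\le1$. The optimal value of the loss plus $\sum_pG(\tau|\beta_p|)$ is therefore at most

$$(L-1)\lambda_0+G(4\tau^LN^6)\le aL(\log\tau)^++O(\log N).\tag{15}$$

Now take a global minimizer and let $B=\prod_l\|W_l\|_1$, with entrywise norms. The oscillation of $\hat F$ on $[0,1]^d$ is at most $B$. By Lemma 1, its penalty is at least

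$$a\sum_l\log(1+c_0\tau\|W_l\|_1)\ge a\log\big(1+(c_0\tau)^LB\big).\tag{16}$$

If $(c_0\tau)^L<N^3$, then (15) is $O(\log N)$, and so is the loss. If $B\ge N^{-3}$, then (16) is at least $aL(\log\tau)^+-O(\log N)$. Subtracting this from (15) again bounds the loss by $O(\log N)$.

In the remaining case, $(c_0\tau)^L\ge N^3$ and $B<N^{-3}$, so the penalty is at least $aN^3B/2$. The loss improves on that of the best constant by at most $B\sum_i|y_i-\bar y|\le2N^2B$. Constants have zero penalty, so optimality forces $B=0$ once $N>4/a$. Then $\hat F$ is constant. ∎
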